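# Lyapunov Exponents and Linear Regulators for Systems with Controls in a Convex Cone

Claude

*Autonomous unpublished manuscript*

## Foreword

A linear system with constant coefficients is considered, whose controls lie in a closed convex cone. If every state can be steered asymptotically to zero, then a linear dynamic state feedback followed by projection onto the cone stabilizes the system globally and exponentially. Such regulators come arbitrarily close to the best Lyapunov exponent that any controls can guarantee. Their dynamic part cannot in general be omitted, even for four states and one nonnegative control.

## Introduction

This paper determines when a system

$$\dot x=Cx+Bu,\qquad u\in K,$$

with $K$ a closed convex cone, can be stabilized by a linear regulator. The question is suggested by Section 3 of Smirnov [1], where the linear quadratic problem is solved for $B=I$. The optimal control found there is

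$$u=\pi_K(p),\qquad \dot p=-C^*p+x,$$

where $\pi_K$ is the projection onto $K$ and $p(\cdot)$ has a positive Lyapunov exponent. These equations describe a linear filter followed by a projection, but they cannot serve as a regulator. The loop they form preserves volume, so it is not asymptotically stable, and $p(0)$ must be found from a nonlinear boundary value problem. We ask whether another linear filter makes *all* solutions of the loop decay.

The open-loop theory is well understood. Controllability with nonnegative controls was characterized by Saperstone and Yorke [2] and Brammer [3]. A criterion for steering every state asymptotically to zero is given in [1, Theorem 3.1]. The known general regulators are nonlinear, and are obtained from a Lyapunov function [4] or from an optimal control problem [1, 5].

The closest earlier result is due to Willems, Heemels, de Jager and Stoorvogel [6]. Let the control be a nonnegative scalar, let $(C,B)$ be stabilizable, and let $C$ have no nonnegative real eigenvalue and *at most one* unstable complex pair. Then some feedback $u=\max\{0,Fx\}$ is stabilizing. We know of no earlier result deciding whether the restriction to one pair can be removed. For bounded controls, saturated static linear feedback fails to stabilize globally even the triple integrator [7].

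We prove two main results.

- If every state can be steered asymptotically to zero, then a finite-dimensional linear time-invariant state feedback followed by $\pi_K$ is globally exponentially stabilizing. No further condition on $C$, $B$ or $K$ is needed, and every decay rate attainable from all initial states is retained (Theorem 2.1).
- For static feedback the restriction in [6] cannot be removed. Some systems with two unstable pairs and one nonnegative control can be steered to zero from every state, although every feedback $u=\max\{0,Fx\}$ leaves an unbounded solution (Theorem 3.1).

The idea behind the first result is that the projection error $\pi_K(y)-y$ always lies in the dual cone. We design the linear loop so that its response to such an error lies in $K$ at all later times. An error then cannot generate further errors.

Constructing a regulator from prescribed closed-loop responses is a standard method of linear theory (see [8]). Nonnegative impulse responses have been synthesized to avoid overshoot [9], and our explicit formula uses a multiplier argument going back to Poincaré [10]. For a separation of static and dynamic linear feedback in simultaneous stabilization, see [11].

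Section 1 contains two preparatory lemmas. In Section 2 we construct the regulator, make it explicit for a scalar control, and deduce local stabilization of nonlinear systems by the first approximation. Section 3 treats static regulators.

## 1 Quasipolynomial controls

As in [1], the Lyapunov exponent of a function is

$$\chi[f(\cdot)]=-\limsup_{t\to\infty}\frac1t\ln|f(t)|,$$

so that positive exponents correspond to decay.

For a nonempty closed convex set $S$, let $\pi_S(y)$ be the point of $S$ nearest to $y$. The map $\pi_S$ is monotone and 1-Lipschitz, and

$$|s-\pi_S(y)|^2\le |s-y|^2-\operatorname{dist}(y,S)^2,\qquad s\in S. \tag{1}$$

For a closed convex cone $K$, put $K^*=\{w\mid \langle w,u\rangle\ge0 \text{ for all }u\in K\}$. The map $\pi_K$ is positively homogeneous, and $\pi_K(y)-y\in K^*$ for every $y$.

Consider the system

$$\dot x(t)=Cx(t)+Bu(t),\qquad u(t)\in K, \tag{2}$$

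where $x\in R^n$, the matrices $C,B$ are constant, $K\subset R^m$ is a closed convex cone, and controls are locally integrable. For $\gamma\in R$ we introduce the hypothesis

**(H$_\gamma$)** from every initial state there starts a trajectory of (2) such that $e^{\gamma t}x(t)\to0$ as $t\to\infty$.

The case $\gamma=0$ is the hypothesis of [1] and is denoted by **(H)**.

A *decaying quasipolynomial* is a real vector function that is a finite sum of terms $t^je^{\lambda t}b$ with $\operatorname{Re}\lambda<0$. The next lemma refines the usual separation argument behind the criteria of [1, 3].

**Lemma 1.1.** Assume (H). For every $x_0\in R^n$ there are decaying quasipolynomials $x(\cdot),u(\cdot)$ satisfying (2) for all $t\ge0$, with $x(0)=x_0$.

**Proof.** The points $x_0$ with this property form a convex cone $S$. Suppose that $S\ne R^n$. Then some $p_0\ne0$ satisfies $\langle p_0,x_0\rangle\le0$ for all $x_0\in S$. Put $p(t)=e^{-C^*t}p_0$.

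Let $k\in K$, let $j\ge0$ be an integer, and let $\lambda>|C|$. The functions

$$u(t)=t^je^{-\lambda t}k,\qquad x(t)=-\int_0^\infty e^{-Cs}Bu(t+s)\,ds$$

are decaying quasipolynomials satisfying (2). Since $x(0)\in S$,

$$\int_0^\infty\langle B^*p(s),k\rangle\, s^je^{-\lambda s}\,ds\ge0 .$$

Fix $t>0$, take $\lambda=j/t$, normalize the weight to have integral one, and let $j\to\infty$. The weights concentrate at $t$, and $p$ grows at most exponentially, so the integrals tend to $\langle B^*p(t),k\rangle$. Thus

$$B^*p(t)\in K^*,\qquad t\ge0. \tag{3}$$

The cone $S$ contains the stable subspace of $C$, so $p_0$ is orthogonal to this subspace. Hence $p(\cdot)$ contains no growing exponentials. If it is unbounded, then $p(t)=t^l(\bar p(t)+o(1))$, where $l\ge1$ and $\bar p$ is a nonzero trigonometric polynomial. By almost periodicity there are $t_j\to\infty$ with $\bar p(\cdot+t_j)\to\bar p$. Then $t_j^{-l}p(\cdot+t_j)\to\bar p$ locally uniformly, so $\bar p$ solves $\dot p=-C^*p$ and satisfies (3).

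In either case we have a nonzero bounded solution $p$ of the adjoint equation satisfying (3). Along any trajectory of (2),

$$\frac d{dt}\langle p,x\rangle=\langle B^*p,u\rangle\ge0 .$$

No trajectory with $x(0)=p(0)$ can therefore tend to zero. This contradicts (H). ∎

We also need a standard converse Lyapunov lemma.

**Lemma 1.2.** Let $f:R^d\to R^d$ be Lipschitz, and let the origin be globally exponentially stable for $\dot X=f(X)$. There are a Lipschitz function $V$ and constants $\alpha,c>0$ such that $|X|\le V(X)\le c|X|$ and

$$\frac d{dt}V(X(t))\le-\alpha V(X(t))+c|e(t)|$$

almost everywhere along any solution of $\dot X=f(X)+e(t)$.

**Proof.** Let $\Phi_t$ be the flow of $f$. Take $\alpha>0$ smaller than its decay rate and put $V(X)=\sup_{t\ge0}e^{\alpha t}|\Phi_t(X)|$. The supremum is attained on a bounded interval independent of $X$, so $V$ is Lipschitz. Moreover, $V(\Phi_h(X))\le e^{-\alpha h}V(X)$. It remains to use $X(t+h)=\Phi_h(X(t))+he(t)+o(h)$, which holds for almost all $t$. ∎

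## 2 Stabilization by linear regulators

A *linear regulator of order $N$* for (2) is a feedback

$$\dot z=Lx+Mz,\qquad y=Fx+Gz,\qquad u=\pi_K(y), \tag{4}$$

where $z\in R^N$ and $L,M,F,G$ are constant matrices. It measures only $x$, and the projection occurs only at the input of the system. If $K$ is the nonnegative orthant, then $u_i=\max\{0,y_i\}$. A regulator of order zero is called *static*.

**Theorem 2.1.** For any matrices $C,B$, any closed convex cone $K$ and any $\gamma\in R$, the following statements are equivalent:

1. hypothesis (H$_\gamma$) holds;
2. there are a linear regulator (4) and constants $c>0$, $\gamma'>\gamma$ such that every solution of (2), (4) satisfies

$$|x(t)|+|z(t)|\le ce^{-\gamma't}\big(|x(0)|+|z(0)|\big),\qquad t\ge0 .$$

Consequently,

$$\sup_{\text{regulators (4)}}\ \inf_{x(0),\,z(0)}\chi[(x,z)(\cdot)]=\inf_{x(0)}\ \sup_{u(\cdot)}\chi[x(\cdot)].$$

**Proof.** The second statement clearly implies the first, and the last formula follows from their equivalence. For the converse we may assume $\gamma=0$. Indeed, since $\pi_K$ is positively homogeneous, multiplying $x,z,y,u$ by $e^{\gamma t}$ only replaces $C,M$ by $C+\gamma I$, $M+\gamma I$.

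*Step 1. Construction for $B=I$.* Let $Y$ be the linear span of $K$. Choose a basis $k_1,\dots,k_r$ of $Y$ consisting of elements of $K$, and let $e_1,\dots,e_r$ be the dual basis of $Y$. Every $w\in K^*\cap Y$ has an expansion

$$w=\sum_{i=1}^r\langle w,k_i\rangle e_i$$

with nonnegative coefficients. Complete $e_1,\dots,e_r$ to a basis $e_1,\dots,e_n$ of $R^n$. Let $(x_i(\cdot),u_i(\cdot))$ be the pair given by Lemma 1.1 for the initial state $e_i$.

Denote by $\mathcal E$ the real linear span of these $n$ pairs and all their derivatives. This space is finite-dimensional. Each of its elements $(x(\cdot),u(\cdot))$ satisfies $\dot x=Cx+u$ and $u(t)\in Y$. Let $A$ be differentiation on $\mathcal E$. Its eigenvalues have negative real parts, and $e^{At}$ is the shift by $t$.

Define linear maps $P:\mathcal E\to R^n$, $Q:\mathcal E\to Y$ and $J:R^n\to\mathcal E$ by

$$P(x(\cdot),u(\cdot))=x(0),\qquad Q(x(\cdot),u(\cdot))=u(0),\qquad Je_i=(x_i(\cdot),u_i(\cdot)).$$

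Then $PJ=I$ and $PA=CP+Q$. Moreover,

$$Qe^{At}Jw=\sum_{i=1}^r\langle w,k_i\rangle u_i(t)\in K,\qquad w\in K^*\cap Y,\quad t\ge0. \tag{5}$$

Consider the following equation in $\mathcal E$:

$$\dot X=AX+Jw,\qquad w=\pi_K(y)-y,\qquad y=QX. \tag{6}$$

Write $X=Jx+z$, where $x=PX$ and $z\in\ker P$. Since $(I-JP)J=0$, equation (6) is equivalent to

$$\dot x=Cx+\pi_K(y),\qquad \dot z=(I-JP)A(Jx+z),\qquad y=QJx+Qz .$$

Thus (6) is the system (2) closed by a linear regulator.

*Step 2. Stability for $B=I$.* Every solution of (6) satisfies

$$y(t)=Qe^{At}X(0)+\int_0^tQe^{A(t-s)}Jw(s)\,ds .$$

As $y(s)\in Y$, we have $w(s)\in K^*\cap Y$. By (5), the integral belongs to $K$. Therefore

$$|w(t)|=\operatorname{dist}(y(t),K)\le|Qe^{At}X(0)|. \tag{7}$$

Choose $c,\beta>0$ with $|e^{At}|\le ce^{-\beta t}$. Substituting (7) into the Cauchy formula for (6), we obtain $|X(t)|\le c'(1+t)e^{-\beta t}|X(0)|$. This proves the theorem for $B=I$.

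*Step 3. Approximation of a projection.* Now let $B$ be arbitrary and put $\bar K=\operatorname{cl}BK$. The map $\Psi(\eta)=B\pi_K(B^*\eta)$ is monotone, Lipschitz and positively homogeneous. For $\epsilon>0$ the map $\epsilon I+\Psi$ is strongly monotone. It therefore has an inverse $R_\epsilon:R^n\to R^n$ with Lipschitz constant $1/\epsilon$. We claim that

$$|\Psi(R_\epsilon(v))-\pi_{\bar K}(v)|\le\rho(\epsilon)|v|, \tag{8}$$

where $\rho(\epsilon)\le1$ and $\rho(\epsilon)\to0$ as $\epsilon\to0$.

Let $\eta=R_\epsilon(v)$ and $u=\pi_K(B^*\eta)$. Since $\epsilon\eta=v-Bu$, the variational inequality for the projection reads

$$\langle\epsilon u+B^*(Bu-v),u'-u\rangle\ge0,\qquad u'\in K .$$

Hence $u$ attains the minimum

$$d_\epsilon(v)=\min_{u'\in K}\big(|Bu'-v|^2+\epsilon|u'|^2\big)\le|v|^2 .$$

By (1), the square of the left-hand side of (8) is at most $d_\epsilon(v)-\operatorname{dist}(v,\bar K)^2$. This continuous function of $v$ decreases to zero as $\epsilon\downarrow0$. By Dini's theorem the convergence is uniform on the unit sphere, and homogeneity gives (8).

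*Step 4. The regulator for arbitrary $B$.* The system $\dot x=Cx+\bar u$, $\bar u\in\bar K$, satisfies (H). Steps 1 and 2 give it a stabilizing regulator

$$\dot z=Lx+Mz,\qquad v=Fx+Gz,\qquad \bar u=\pi_{\bar K}(v).$$

Write this closed loop as $\dot X=f(X)$, $X=(x,z)$, and take $V,\alpha$ from Lemma 1.2.

For the system (2), retain the equations for $z$ and $v$, and add a variable $z_1\in R^n$:

$$\dot z_1=Cx+v-\epsilon\eta,\qquad \eta=(z_1-x)/\tau,\qquad u=\pi_K(B^*\eta).$$

For any $\epsilon,\tau>0$ this is a regulator of the form (4). In the new closed loop,

$$\dot X=f(X)+\big(\Psi(\eta)-\pi_{\bar K}(v),\,0\big),\qquad \tau\dot\eta=v-\epsilon\eta-\Psi(\eta).$$

Put $\sigma=|\eta-R_\epsilon(v)|$. By (8), the perturbation of $f$ has norm at most $\rho(\epsilon)|v|+|B|^2\sigma$. Strong monotonicity gives $\dot\sigma\le-(\epsilon/\tau)\sigma+|\dot v|/\epsilon$. Thus, almost everywhere,

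$$\dot V\le-\alpha V+c\rho(\epsilon)V+c\sigma,\qquad \dot\sigma\le-\frac\epsilon\tau\sigma+\frac c\epsilon(V+\sigma),$$

with $c$ independent of $\epsilon$ and $\tau$. Fix $\epsilon$ so that $c\rho(\epsilon)\le\alpha/4$, and put $b=\alpha\epsilon/(4c)$. For sufficiently small $\tau$,

$$\frac d{dt}(V+b\sigma)\le-\frac\alpha2V+\Big(c+\frac\alpha4-\frac{b\epsilon}\tau\Big)\sigma\le-\frac\alpha2(V+b\sigma).$$

The function $V+b\sigma$ lies between two positive multiples of $|(x,z,z_1)|$. This completes the proof. ∎

For a controllable system with one nonnegative control, the regulator can be written down from the eigenvalues. From now on $D=d/dt$.

**Example 2.2.** Consider

$$\Delta(D)\xi=u,\qquad u\ge0, \tag{9}$$

where $\Delta$ is a real monic polynomial of degree $n$ without nonnegative real roots. The state is $x=(\xi,\dots,\xi^{(n-1)})$. Take $\gamma>0$ such that $\Delta$ has no real roots greater than $-\gamma$.

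For each pair of roots $-\gamma+r_je^{\pm i\theta_j}$ with $r_j>0$ and $0<\theta_j<\pi/2$, counted with multiplicity, choose an integer

$$N_j\ge\frac{2\cos\theta_j}{1-\cos\theta_j}.$$

Put $R(s)=\prod_j(s+\gamma+r_j)^{N_j}$ and $d=n+\sum_jN_j$. We claim that the regulator

$$R(D)\eta=\xi,\qquad y=\big[\Delta(D)R(D)-(D+\gamma)^d\big]\eta,\qquad u=\max\{0,y\}$$

gives every solution a Lyapunov exponent at least $\gamma$. It has the form (4), since $\eta,\dots,\eta^{(d-1)}$ are linear coordinates on the joint state space.

First, for $0\le l\le N$,

$$\frac{\binom N{l-1}+\binom N{l+1}}{\binom Nl}=(N+1)\Big(\frac1{N-l+1}+\frac1{l+1}\Big)-2\ge\frac{2N}{N+2}.$$

Hence $(s^2-2r_js\cos\theta_j+r_j^2)(s+r_j)^{N_j}$ has nonnegative coefficients. So do the remaining real factors of $\Delta(s-\gamma)$. It follows that $y=\sum_{l<d}c_l\eta_l$ with $c_l\ge0$, where $\eta_l=(D+\gamma)^l\eta$.

The closed loop is

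$$\dot\eta_l=-\gamma\eta_l+\eta_{l+1}\quad(0\le l<d),\qquad \eta_d=u-y\ge0 .$$

Each $\eta_l$, $l<d$, is therefore the sum of a nonnegative function and a polynomial multiplied by $e^{-\gamma t}$. The same is true of $y$. Thus $\eta_d=\max\{0,-y\}$ has exponent at least $\gamma$, and so do all the $\eta_l$.

Next consider a nonlinear system

$$\dot x=g(x,u),\qquad u\in U,$$

where $U\subset R^m$ is closed and convex, $u_0\in U$, $g(0,u_0)=0$, and $g$ is continuously differentiable near $(0,u_0)$. The point $u_0$ may lie on the boundary of $U$. Put

$$C=\nabla_xg(0,u_0),\qquad B=\nabla_ug(0,u_0),\qquad K=\operatorname{cl}\bigcup_{h>0}h^{-1}(U-u_0).$$

Stabilization by this first approximation was studied in [4]. We show that the regulator can be taken linear.

**Theorem 2.3.** If $C,B,K$ satisfy (H), then there is a regulator

$$\dot z=Lx+Mz,\qquad u=\pi_U(u_0+Fx+Gz)$$

that makes $(x,z)=0$ a locally exponentially stable equilibrium of the nonlinear system.

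**Proof.** We use the known expansion [12]

$$\pi_U(u_0+y)=u_0+\pi_K(y)+o(|y|).$$

To verify it, put $U_h=h^{-1}(U-u_0)\subset K$. By (1),

$$|\pi_{U_h}(y)-\pi_K(y)|^2\le\operatorname{dist}(y,U_h)^2-\operatorname{dist}(y,K)^2 .$$

The right-hand side decreases to zero as $h\downarrow0$, uniformly for $|y|=1$ by Dini's theorem.

Take the matrices from Theorem 2.1 with $\gamma=0$. The right-hand sides of the nonlinear closed loop and of (2), (4) differ by $o(|x|+|z|)$. Lemma 1.2 gives $\dot V\le-\alpha V/2$ near the origin. ∎

## 3 The static regulator problem

For a scalar nonnegative control and $n\le3$, hypothesis (H) implies the existence of a static regulator, by the result of [6]. We show that this fails for $n=4$.

**Theorem 3.1.** Consider the system (9) with

$$\Delta(s)=\big((s-k)^2+k^{-2}\big)\big((s-k-1)^2+1\big),$$

where $k$ is a positive integer. It satisfies (H) for every $k$. If $k$ is sufficiently large, then for every row vector $F$ the closed loop with $u=\max\{0,Fx\}$ has a solution that is unbounded on $[0,\infty)$.

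The proof shows that a successful feedback would need a large gain, and then excludes each possible limiting behavior of such feedbacks.

**Proof.** Hypothesis (H) follows from Example 2.2. Suppose that for infinitely many $k$ some $F$ makes all solutions bounded. We let $k\to\infty$ through these values, omit the index $k$, and pass to subsequences when needed. Positive constants $c$ are independent of $k$. The symbol $o(1)$ refers to $k\to\infty$, and estimates containing it are uniform in time and over the solutions concerned.

Replace $\xi$ by $e^{kt}\xi$, and put

$$\omega=1/k,\qquad p_1(s)=s^2-2s+2,\qquad p(s)=(s^2+\omega^2)p_1(s).$$

The closed loop takes the form

$$p(D)\xi=u=\max\{0,y\},\qquad y=(p-q)(D)\xi, \tag{10}$$

where $q$ is a real monic polynomial of degree four. From now on $x=(\xi,\dot\xi,\ddot\xi,\xi^{(3)})$ is the state of (10). By assumption, every solution satisfies

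$$\sup_{t\ge0}e^{kt}|x(t)|<\infty. \tag{11}$$

The functions $x$ and $y$ are continuously differentiable, and

$$q(D)\xi=u-y\ge0,\qquad \xi^{(4)}\ge-c|x|. \tag{12}$$

We call a component of the set $\{t\ge0\mid y(t)>0\}$ an *active interval*. On such an interval $q(D)\xi=0$.

*Step 1. The limit of $q$.* If $\sigma$ is a real root of $q$, then $e^{\sigma t}$ solves (10), because $p(\sigma)>0$. By (11), $\sigma\le-k$. Thus $q>0$ on $(-k,\infty)$.

Let $\|q\|$ be the largest modulus of a coefficient of $q$. We have $\|q\|\to\infty$, since otherwise $|x(t)|\ge e^{-ct}|x(0)|$ along a subsequence, contrary to (11). We may assume that $q/\|q\|\to\bar q$. The polynomial $\bar q$ is nonzero, nonnegative on $R$, and of degree less than four. Its degree is therefore zero or two.

We factor $q=q_0q_1$. If $\deg\bar q=0$, put $q_0=\bar q_0=1$ and $q_1=q$.

If $\deg\bar q=2$, two roots of $q$ converge and the other two tend to infinity. The first two define a real monic quadratic $q_0$, whose limit $\bar q_0$ is a positive multiple of $\bar q$. The other two are either nonreal conjugates or both negative. Hence

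$$q_1(s)=s^2+2\theta\Omega s+\Omega^2,\qquad \Omega\to\infty,\qquad \theta>-1.$$

The sum of their reciprocals tends to zero, so $\theta/\Omega\to0$. We may assume that $\theta\to\bar\theta\in[-1,\infty]$.

In both cases $q_1(0)>0$ and $q_1/q_1(0)\to1$ coefficientwise. Put

$$\psi=q_0(D)\xi,\qquad m(t)=\max\{|x(s)|\mid s\ge0,\ |s-t|\le1\}.$$

We claim that

$$\psi(t)\ge-o(1)\,m(t). \tag{13}$$

Fix $\delta\in(0,1)$ and a smooth function $\phi\ge0$ with integral one and support in $(0,\delta)$. Multiply the inequality $q_1(D)\psi\ge0$ by $\phi(\cdot-t)/q_1(0)$ and integrate by parts. This gives $\int\psi(s)\phi(s-t)\,ds\ge-o(1)m(t)$. Since $|\dot\psi|\le c|x|$, we obtain $\psi(t)\ge-(c\delta+o(1))m(t)$. As $\delta$ is arbitrary, (13) follows.

*Step 2. Active intervals.* In Steps 2–5 we assume $\deg\bar q=2$ and write $\varphi=\dot\psi$. At all times

$$\dot\varphi=u+h(x), \tag{14}$$

where $h$ is a linear form with bounded coefficients. On an active interval, both $\psi$ and $\varphi$ solve

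$$\ddot\Gamma+2\theta\Omega\dot\Gamma+\Omega^2\Gamma=0. \tag{15}$$

There $\Omega^2\psi=-u-h(x)-2\theta\Omega\varphi$, and hence

$$\psi\le o(1)|x|\quad\text{on active intervals.} \tag{16}$$

Consider an endpoint of an active interval at which $y=0$. At this point $|\dot x|\le c|x|$, and (14), (15) give

$$|\psi|\le o(1)|x|,\qquad|\dot\varphi|\le c|x|. \tag{17}$$

Differentiating (14) inside the interval and passing to the endpoint, we also obtain

$$\Omega^2\varphi=-\dot y-h(\dot x)-2\theta\Omega\dot\varphi .$$

Since $\dot y\ge0$ at such a left endpoint and $\dot y\le0$ at a right endpoint,

$$\varphi\le o(1)|x|\ \text{ at a left endpoint},\qquad \varphi\ge-o(1)|x|\ \text{ at a right endpoint.} \tag{18}$$

*Step 3. The case $\bar\theta<1$ is impossible.* We claim that in this case there is $\delta\in(0,1)$ such that, for all large $k$, every solution satisfies

$$\max_{\delta\le t\le1}|x(t)|\ge\delta|x(0)| .$$

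Iteration then gives times $t_j\ge j\delta$ with $|x(t_j)|\ge\delta^{t_j/\delta}|x(0)|$. This contradicts (11) for large $k$.

If the claim fails, there are $\delta_k\to0$ and solutions with $|x(0)|=1$ and $|x|\le\delta_k$ on $[\delta_k,1]$. Let $M$ be the maximum of $|x|$ on $[0,\delta_k]$. On this interval the first three components of $x$ have modulus at most $\delta_k(1+M)$. By (12), the fourth satisfies

$$-1-cM\delta_k\le\xi^{(3)}(t)\le\delta_k+cM\delta_k .$$

It follows that $M$ is bounded, that $\varphi(0)\to-1$, and that $\varphi\le o(1)$ on $[0,1]$. Also $\varphi(\delta_k)\to0$, whereas $|\dot\varphi|\le c$ at the points of $[0,1]$ outside active intervals. Hence some $t_k\in[0,\delta_k]$ lies in an active interval and satisfies $\varphi(t_k)\le-1/2$.

Put $\Phi_k(s)=\varphi(t_k+s/\Omega)$ for $0\le s\le S_k$. Here $S_k$ corresponds to the right endpoint of that active interval or to $t=1$, whichever comes first. Then

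$$\Phi_k''+2\theta\Phi_k'+\Phi_k=0,\qquad -c\le\Phi_k\le o(1),\qquad \Phi_k'\ge-c/\Omega .$$

If $S_k$ is bounded, it corresponds for large $k$ to the right endpoint. By (17) and (18), both $\Phi_k(S_k)$ and $\Phi_k'(S_k)$ tend to zero. Solving backwards gives $\Phi_k(0)\to0$, a contradiction.

If $S_k\to\infty$, a subsequence converges locally to a nonzero, bounded, nondecreasing solution of $\Phi''+2\bar\theta\Phi'+\Phi=0$ on $[0,\infty)$. No such solution exists: nonzero solutions oscillate when $|\bar\theta|<1$ and are unbounded when $\bar\theta=-1$. The claim is proved.

*Step 4. Exit from an active interval.* We now know that $\bar\theta\ge1$. Let $\Gamma_0,\Gamma_1$ be the solutions of (15) with initial data $(1,0)$ and $(0,1)$. For $t\ge0$ and large $k$,

$$-o(1)\le\Gamma_0(t)\le1,\qquad|\Gamma_1(t)|\le1/\Omega,\qquad\sup_{s\ge1/2}|\Gamma_0(s)|=o(1). \tag{19}$$

Indeed, $\dot\Gamma^2+\Omega^2\Gamma^2$ is nonincreasing along (15), which gives the two upper bounds. The function $\Gamma_0$ is positive if $\theta\ge1$, and has minimum $-\exp(-\pi\theta/\sqrt{1-\theta^2})$ if $0<\theta<1$. Finally, $|\Gamma_0(t)|\le(1+rt)e^{-rt}$, where $-r$ is the largest real part of a root of $q_1$, and $r\to\infty$.

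Call a nonzero solution of (10) *prepared* if $\psi(0)=\dot\psi(0)=0$. For a prepared solution we claim that

$$|\psi(t)|+|\dot\psi(t)|\le o(1)\,m(t) \tag{20}$$

at every right endpoint $t$ of an active interval.

If the interval contains $0$, then $\psi$ vanishes on it by (15). Otherwise, in view of (17) and (18), it suffices to bound $\varphi(t)$ from above. For any $t'$ in the closure of the interval,

$$\varphi(t)=\varphi(t')\Gamma_0(t-t')+\dot\varphi(t')\Gamma_1(t-t').$$

If the interval has length at most one, let $t'$ be its left endpoint. Then $-cm(t)\le\varphi(t')\le o(1)m(t)$ and $|\dot\varphi(t')|\le cm(t)$. If it is longer, the mean value theorem gives $t'\in[t-1,t-1/2]$ with $|\varphi(t')|+|\dot\varphi(t')|\le cm(t)$. In both cases (19) yields $\varphi(t)\le o(1)m(t)$. This proves (20).

For a time $t$ with $y(t)\le0$, put

$$\ell(t)=\sup\big(\{0\}\cup\{s\in[0,t]\mid y(s)>0\}\big).$$

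Then $u=0$ on $[\ell(t),t]$. The time $\ell(t)$ is zero, a right endpoint of an active interval, or a limit of such endpoints. Therefore (20) also holds at $\ell(t)$ for a prepared solution.

*Step 5. The case $\bar q(0)=0$ is impossible.* In this case $\bar q_0(s)=s^2$, because $\bar q_0\ge0$. Consequently,

$$|p_1(D)\psi-u|\le o(1)|x|. \tag{21}$$

Take a prepared solution. By (11), we can normalize it so that $\sup_{t\ge0}e^t|x(t)|=1$. We first show that

$$|\psi(t)|\le o(1)e^{-t},\qquad t\ge0. \tag{22}$$

The lower bound is (13). On active intervals the upper bound is (16). Let $y(t)\le0$. If $t-\ell(t)\le\pi$, apply (20) at $\ell(t)$ and integrate (21), with $u=0$. If $t-\ell(t)>\pi$, use that $p_1$ has roots $1\pm i$. By (21),

$$|\psi(t)+e^\pi\psi(t-\pi)|\le o(1)e^{-t},$$

and the upper bound follows from (13) at $t-\pi$. This proves (22).

By (14), $\ddot\psi(t)\ge-ce^{-t}$. For fixed $\delta\in(0,1)$, Taylor's formula gives

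$$\frac{\psi(t)-\psi(t-\delta)}\delta-c\delta e^{-t}\le\dot\psi(t)\le\frac{\psi(t+\delta)-\psi(t)}\delta+c\delta e^{-t}.$$

For $t<\delta$ the left inequality is replaced by $\dot\psi(t)\ge-c\delta$, which follows from $\dot\psi(0)=0$. As $\delta$ is arbitrary, $|\dot\psi(t)|\le o(1)e^{-t}$.

Since $q_0\to s^2$, we conclude that $|\ddot\xi(t)|+|\xi^{(3)}(t)|\le o(1)e^{-t}$. Integrating from infinity gives the same bound for $\dot\xi$ and $\xi$. This contradicts the normalization.

*Step 6. The case $\bar q(0)>0$ is impossible.* This is the only remaining case, and $\bar q$ may now have degree zero or two. We use the above definitions of a prepared solution and of $\ell(t)$ for both degrees. Introduce the coordinates

$$a=p_1(D)\xi,\qquad v=\dot a,\qquad \zeta=(D-1+i)(D^2+\omega^2)\xi .$$

They satisfy

$$\dot v=-\omega^2a+u,\qquad\dot\zeta=(1+i)\zeta+u .$$

The real linear map $x\mapsto(a,v,\zeta)$ converges to an invertible map as $k\to\infty$. For the limiting map,

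$$\zeta=0\quad\text{implies}\quad x=\tfrac12(a+v,\,v,\,0,\,0). \tag{23}$$

In these coordinates, the linear forms $y/\|q\|$ and $\psi$ have bounded coefficients. Their coefficients of $a$ tend to $-\bar q(0)/2<0$ and $\bar q_0(0)/2>0$, respectively. In particular,

$$|a|\le c(|v|+|\zeta|)\quad\text{whenever }y=0\text{ or }\psi=0. \tag{24}$$

Choose a prepared solution with $v(0)\ge0$, changing the sign of the initial state if necessary. Put $E=v^2+\omega^2a^2$, so that $\dot E=2uv$. By (11), $E(t)\to0$ as $t\to\infty$, and

$$\zeta(t)=-\int_t^\infty e^{(1+i)(t-s)}u(s)\,ds .$$

If $E$ vanished identically, then so would $u$, $\zeta$ and $x$. We may therefore normalize the solution so that $\max E=1$. Then $|v|\le1$ and $\omega|a|\le1$. The equation for $v$ gives $\int_t^{t+1}u(s)\,ds\le2+\omega$, and hence $|\zeta|\le c$.

Let $t_3$ be the last time at which $E=1$. Let $t_2$ be the last time in $[0,t_3]$ at which $v\ge0$. Since $E$ is nonincreasing on $[t_2,t_3]$, we have $E(t_2)=1$. The function $v$ is not positive throughout any interval $(t_2,t_2+\delta)$. This follows from the choice of $t_2$ if $t_2<t_3$, and from the choice of $t_3$ otherwise. Thus $v(t_2)=0$ and $\dot v(t_2)\le0$. As $u\ge0$, we obtain

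$$a(t_2)=1/\omega=k .$$

In particular, $y(t_2)<0$ for large $k$.

Put $t_1=\ell(t_2)$. Either $y(t_1)=0$, or $t_1=0$ and $\psi(t_1)=0$. By (24), $|a(t_1)|\le c$. Since $|\dot a|\le1$, we have $t_2-t_1\ge k-c$, and $|x(t)|\le c$ for all $t\ge0$ with $|t-t_1|\le2$.

On $[t_1,t_2]$ the control vanishes. Therefore $E(t_1)=1$ and $|\zeta(t_1)|\le ce^{t_1-t_2}$. Thus $|v(t_1)|\to1$ and $\zeta(t_1)\to0$. By (23),

$$|\dot\psi(t_1)|\to\bar q_0(0)/2>0. \tag{25}$$

If $\deg\bar q=2$, this contradicts (20) at $t_1$.

If $\deg\bar q=0$, then $\psi=\xi$, and $\ddot\psi$ is bounded near $t_1$. Since $\dot\psi(0)=0$, relation (25) shows that $t_1$ stays away from zero. Hence $y(t_1)=0$. As $(p-q)/\|q\|\to-1$, it follows that $\psi(t_1)\to0$. For a sufficiently small fixed $\delta>0$ and all large $k$, Taylor's formula and (25) now give

$$\min\{\psi(t_1-\delta),\,\psi(t_1+\delta)\}\le-\delta/4 .$$

This contradicts (13). All cases have been excluded. ∎

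The proof does not give a numerical threshold for $k$. The orders of the regulators in Section 2 depend on the system, and in Example 2.2 they grow as an unstable pair approaches the real axis. We have not determined whether an order depending only on $n$ always suffices.

## References

1. G. Smirnov, *Lyapunov Exponents and Transversality Conditions for an Infinite Horizon Optimal Control Problem*, Working Paper WP-90-36, IIASA, Laxenburg, 1990.
2. S.H. Saperstone, J.A. Yorke, Controllability of linear oscillatory systems using positive controls, *SIAM J. Control*, **9** (1971), 253-262.
3. R.F. Brammer, Controllability in linear autonomous systems with positive controllers, *SIAM J. Control*, **10** (1972), 339-353.
4. G.V. Smirnov, Stabilization by constrained controls, *SIAM J. Control Optim.*, **34** (1996), 1616-1649.
5. W.P.M.H. Heemels, S.J.L. van Eijndhoven, A.A. Stoorvogel, Linear quadratic regulator problem with positive controls, *Int. J. Control*, **70** (1998), 551-578.
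6. F. Willems, W.P.M.H. Heemels, B. de Jager, A.A. Stoorvogel, Positive feedback stabilization of centrifugal compressor surge, *Automatica*, **38** (2002), 311-318.
7. A.T. Fuller, In-the-large stability of relay and saturating control systems with linear controllers, *Int. J. Control*, **10** (1969), 457-480.
8. Y.-S. Wang, N. Matni, J.C. Doyle, A system-level approach to controller synthesis, *IEEE Trans. Automat. Control*, **64** (2019), 4079-4093.
9. S. Darbha, S.P. Bhattacharyya, On the synthesis of controllers for a nonovershooting step response, *IEEE Trans. Automat. Control*, **48** (2003), no. 5.
10. H. Poincaré, Sur les équations algébriques, *C. R. Acad. Sci. Paris*, **97** (1883), 1418-1419.
11. X. Zeng, N. Ozay, M. Sznaier, Benefits of linear dynamic state feedback in co-stabilization, arXiv:2609.23692, 2026.
12. E.H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in *Contributions to Nonlinear Functional Analysis*, Academic Press, New York, 1971, 237-424.
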